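\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cube}{\mathcal{Q}}
\newcommand{\fd}{\mathfrak{d}}
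\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\dens}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\title{Exponentially small convergence exponents for gradient flows in the training of shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient flows (GFs) are the basic time-continuous model for the training of artificial neural networks (ANNs). For ANNs with one hidden layer and rectified linear unit (ReLU) activation and for piecewise polynomial data, Eberle, Jentzen, Riekert, and Weiss proved that every non-divergent GF trajectory converges at a rate $t^{-\beta}$, with an unspecified $\beta>0$, and that its risk converges at the rate $t^{-1}$. We determine how far these rates can be improved. Suppose that the inputs are uniformly distributed on a cube of dimension $d\ge3$, that the trained ANN has $H\ge3$ hidden neurons, and that the target function is itself a shallow ReLU network with $M$ hidden neurons. Our first main result provides targets for which almost every GF trajectory started near a certain global minimum point converges exactly at the rate $t^{-\beta}$, with excess risk exactly of order $t^{-1-2\beta}$, where $\beta$ is exponentially small in the number of trained parameters. A width $M=O(d^3H)$ suffices for $\beta\le2^{-dH/12}$. Our second main result is an explicit admissible exponent for all piecewise polynomial data. Together they show that the worst-case exponent is $M^{-\Theta(dH)}$ once $M$ exceeds a constant multiple of $d^3H^2$. In particular, the rate $1$ for the risk cannot be improved uniformly in the target, even for $d=H=3$.
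\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) with rectified linear unit (ReLU) activation are trained by gradient methods, and the gradient flow (GF) of the risk function is the simplest mathematical model of this procedure. The risk function is neither convex nor smooth, so that even the convergence of bounded GF trajectories requires a proof. The standard tool is the gradient inequality of \L ojasiewicz together with its non-smooth extensions; cf., e.g., \cite{BDL,Kurdyka,Loj}. By this route Eberle, Jentzen, Riekert, \& Weiss \cite[Theorem~1.2]{EJRW} proved the following for ANNs with one hidden layer. If the target function and the density of the input data are piecewise polynomial, then every GF trajectory $\Theta$ which does not diverge to infinity has a limit $\Theta_\infty$, and there exists $\beta>0$ such that $\Theta$ and the risk function $\cL$ satisfy
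\begin{equation}\label{eq:known}
\norm{\Theta_t-\Theta_\infty}=O(t^{-\beta})\qquad\text{and}\qquad\cL(\Theta_t)-\cL(\Theta_\infty)=O(t^{-1}).
\end{equation}
Their proof gives no information on $\beta$. The time which \eqref{eq:known} allows for reaching an accuracy $\varepsilon$ is of order $\varepsilon^{-1/\beta}$, so the strength of the result depends on how small $\beta$ can be.

Exact rates are known in several special models, and there the exponents are moderate. Xu \& Du \cite{XuDu} showed that the risk decays like $t^{-3}$ when several ReLU neurons learn a single one from Gaussian inputs. For matrix factorization and linear networks, \L ojasiewicz exponents were computed by Josz \& Ouyang \cite{JO} and by Elhishi et al.\ \cite{ERA}, who found the worst-case value $1-\frac1{2L}$ at depth $L$. Other lower bounds for the training of shallow ANNs concern the time needed to reach a fixed accuracy in high dimension (cf.\ \cite{Goel}) or the mean-field regime with targets that are hard to approximate (cf.\ \cite{NaYang,WE}). They do not restrict the exponent of a convergent trajectory of a fixed finite ANN.

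Target functions have also been designed to produce particular risk landscapes. Ibragimov et al.\ \cite{IJKR} found Lipschitz continuous targets with infinitely many realization functions of local minimum points. Huang et al.\ \cite{Huang} constructed a polynomial target on a three-dimensional box with local minimum points of every effective width, to which the GF converges exponentially fast.

For general polynomials the worst case is far more severe than in the models above. Classical chains such as
\begin{equation}\label{eq:chain}
(\sigma_2-\sigma_1^k)^2+(\sigma_3-\sigma_2^k)^2+\dots+(\sigma_m-\sigma_{m-1}^k)^2+\sigma_m^{2k}
\end{equation}
vanish to order $2k^m$ along a curve; cf.\ Koll\'ar \cite{Kollar} and \cite[Example~1]{BM}. Bounds in the other direction which are exponential in the number of variables can be found in \cite{BM,DK,OSS,Solerno}. Risk functions of shallow ANNs, however, are very special. The target enters only through a sum of terms each of which involves a single neuron, while the interaction between the neurons is fixed by the input distribution. Moreover, a target with polynomially many parameters cannot be expected to cancel exponentially many Taylor coefficients unless an exact identity is at work.

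In this article we show that the behavior of \eqref{eq:chain} nevertheless occurs, with $m$ proportional to the number of trained parameters. It occurs at a global minimum point, for uniformly distributed inputs, and for a target which is itself a shallow ReLU network (see Theorem~\ref{thm:slow}). We also prove an explicit version of \eqref{eq:known} (see Theorem~\ref{thm:explicit}), which shows that these examples are the worst possible up to a constant factor in $\log(1/\beta)$ (see Corollary~\ref{cor:sharp}). We are not aware of earlier bounds of either kind for the exponent in \eqref{eq:known}.

We first describe the objects in these results. An ANN with input dimension $d$ and $H$ hidden neurons has $\fd=dH+2H+1$ real parameters $\theta=((\fw_i,\fb_i,\fv_i)_{i=1}^H,\fc)$, where $\fw_i\in\R^d$. We write $y_+=\max\{y,0\}$. Given a closed cube $\cube\subseteq\R^d$, a target function $f$, and an unnormalized density $\dens$, the realization function and the risk of $\theta$ are
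\begin{equation}\label{eq:risk}
\cN^\theta(x)=\fc+\sum_{i=1}^H\fv_i\,(\fb_i+\spro{\fw_i,x})_+\qquad\text{and}\qquad\cL(\theta)=\int_\cube(\cN^\theta(x)-f(x))^2\,\dens(x)\dd x.
\end{equation}
The generalized gradient $\cG\colon\R^\fd\to\R^\fd$ is obtained by differentiating under the integral sign, with $\one_{(0,\infty)}$ as the derivative of $y\mapsto y_+$. By \cite[Proposition~2.2]{EJRW} this is the generalized gradient used in \cite{EJRW}. A \emph{GF trajectory} is a function $\Theta\in C([0,\infty),\R^\fd)$ with $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s$ for all $t$. It is \emph{non-divergent} if $\liminf_{t\to\infty}\norm{\Theta_t}<\infty$. We denote by $\cF_{d,M}$ the set of realization functions of ANNs with input dimension $d$ and at most $M$ hidden neurons. We write $A\asymp B$ if $cB\le A\le CB$ for some constants $c,C>0$.

\begin{theorem}\label{thm:slow}
There exists a universal constant $\fC$ with the following property. Let $d,H\ge3$ and $k\ge2$ be integers, let $\cube=[-1,1]^d$ and $\dens=1$, and let
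\begin{equation}\label{eq:m}
m=\Bigl\lceil\frac{d-1}2\Bigl\lfloor\frac{H-1}2\Bigr\rfloor\Bigr\rceil\ge\frac{dH}{12}\qquad\text{and}\qquad\beta=\frac1{2k^m-2}.
\end{equation}
Then there exist $M\le\fC\,dH(d^2+k)$, a target $f\in\cF_{d,M}$, and an open set $U\subseteq\R^\fd$ such that
\begin{enumerate}[label=(\roman*)]
\item $U$ contains a global minimum point of $\cL$, and all global minimum points of $\cL$ have the same realization function $\cN_*$ on $\cube$,
\item every GF trajectory with $\Theta_0\in U$ converges to a global minimum point $\Theta_\infty$, and
\item for Lebesgue almost every $\Theta_0\in U$ it holds as $t\to\infty$ that
\begin{equation}
\norm{\Theta_t-\Theta_\infty}\asymp\norm{\cN^{\Theta_t}-\cN_*}_{L^2(\cube)}\asymp t^{-\beta}\qquad\text{and}\qquad\cL(\Theta_t)-\min\cL\asymp t^{-1-2\beta}.
\end{equation}
\end{enumerate}
\end{theorem}

The choice $k=2$ gives $\beta\le2^{-dH/12}$ with a target of width $O(d^3H)$. In fixed dimension the target is then wider than the trained ANN only by a constant factor. Letting $k\to\infty$ shows that $\beta$ in \eqref{eq:known} has no positive lower bound in terms of the architecture and the degree of the data, and that the exponent $1$ for the risk cannot be replaced by a larger number depending only on these. The slow rates occur with positive probability under every initialization with a positive Lebesgue density. Since they also hold for the realization functions, they are not caused by redundancy in the parametrization.

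For the converse we say that a function on $\cube$ has \emph{type} $(n,\nu,D)$ if it is a sum of $n$ terms $P\one_K$, where $P$ is a polynomial of degree at most $D$ and $K$ is an intersection of at most $\nu$ closed half-spaces. A function is piecewise polynomial in the sense of \cite{EJRW} if and only if it has some type.

\begin{theorem}\label{thm:explicit}
There exists a universal constant $\fC$ with the following property. Let $d,H,n,\nu\in\N$, $D\in\N_0$, let $f\in C(\cube,\R)$ and $\dens\colon\cube\to[0,\infty)$ have type $(n,\nu,D)$, and let
\begin{equation}\label{eq:S}
S=(D+2)\,nH\binom{d+2\nu+2}{d}\qquad\text{and}\qquad\beta=S^{-\fC\fd}.
\end{equation}
Then every non-divergent GF trajectory satisfies $\norm{\Theta_t-\Theta_\infty}=O(t^{-\beta})$ and $\cL(\Theta_t)-\cL(\Theta_\infty)=O(t^{-1-2\beta})$.
\end{theorem}

To compare the two theorems, let $\cube=[-1,1]^d$ and $\dens=1$. Let $\beta_*(d,H,M)$ be the supremum of all $\beta$ such that $\norm{\Theta_t-\Theta_\infty}=O(t^{-\beta})$ holds for all $f\in\cF_{d,M}$ and all non-divergent GF trajectories. Define $\gamma_*(d,H,M)$ in the same way from the estimate $\cL(\Theta_t)-\cL(\Theta_\infty)=O(t^{-1-\gamma})$.

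\begin{cor}\label{cor:sharp}
There exists a universal constant $\fC$ such that for all $d,H\ge3$ and $M\ge\fC d^3H^2$ both $\beta_*(d,H,M)$ and $\gamma_*(d,H,M)$ lie in the interval
\begin{equation}
\bigl[M^{-\fC dH},\,M^{-dH/36}\bigr].
\end{equation}
\end{cor}

These results concern exponents only. The implied constants depend on the target and on the trajectory, and we do not estimate the size of $U$. In our examples the minimal risk is positive. Some restriction on $d$ is necessary, since $\beta_*(1,H,M)$ is bounded away from zero uniformly in $M$ (see Remark~\ref{rem:d1}). We do not know whether Corollary~\ref{cor:sharp} holds for $d=2$.

The article is organized as follows. In Section~\ref{sec:upper} we prove Theorem~\ref{thm:explicit}. In Section~\ref{sec:profiles} we study which functions of the parameters of a single neuron can be added to the risk by a narrow ReLU target. In Section~\ref{sec:construction} we use these functions to construct the target of Theorem~\ref{thm:slow} and to bring its risk function into a normal form. In Section~\ref{sec:flow} we analyze the GF of this normal form and prove Theorem~\ref{thm:slow} and Corollary~\ref{cor:sharp}.

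\section{Explicit convergence rates for gradient flows (GFs)}\label{sec:upper}

In this section we prove Theorem~\ref{thm:explicit}. In Lemma~\ref{lem:rational} in Subsection~\ref{sub:rational} we show that the risk function is piecewise rational of controlled degree, which quantifies \cite[Corollary~4.10]{EJRW}. The denominators may vanish at the limit of a trajectory, so the gradient inequalities for polynomials and Nash functions in \cite{DK,OSS} do not apply directly. Lemma~\ref{lem:loj} in Subsection~\ref{sub:loj} is a version which allows for this. Its proof reads the exponent off an effective quantifier elimination, an idea used by Solern\'o \cite{Solerno} and by Basu \& Mohammad-Nezhad \cite{BM}.

\subsection{Mathematical framework}

\begin{setting}\label{set:ann}
Let $d,H\in\N$ and $\fd=dH+2H+1$, let $\cube\subseteq\R^d$ be the $d$-th power of a non-trivial compact interval, let $f\in C(\cube,\R)$, let $\dens\colon\cube\to[0,\infty)$ be bounded and measurable, and let $\cN^\theta$, $\cL$, and $\cG$ be as in and below \eqref{eq:risk}. Call $\theta\in\R^\fd$ non-degenerate if $(\fw_i,\fb_i)\ne0$ for all $i$.
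\end{setting}

\begin{prop}\label{prop:known}
Assume Setting~\ref{set:ann}. Then
\begin{enumerate}[label=(\roman*)]
\item\label{known:c1} on the open set of non-degenerate parameters $\cL$ is continuously differentiable with $\nabla\cL=\cG$,
\item\label{known:energy} every GF trajectory satisfies $\cL(\Theta_t)=\cL(\Theta_0)-\int_0^t\norm{\cG(\Theta_s)}^2\dd s$ for all $t\ge0$, and
\item\label{known:conv} if $f$ and $\dens$ are piecewise polynomial, then every non-divergent GF trajectory converges.
\end{enumerate}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:known}]
See \cite[Proposition~2.3]{EJRW}, \cite[Lemma~3.1]{JR}, and \cite[Theorem~1.2]{EJRW}, respectively.
\end{proof}

\subsection{On the piecewise rational structure of the risk function}\label{sub:rational}

\begin{lemma}\label{lem:rational}
Assume Setting~\ref{set:ann}, let $f$ and $\dens$ have type $(n,\nu,D)$, and let $S$ be as in \eqref{eq:S}. Then there exists a polynomial $Z\not\equiv0$ on $\R^\fd$ such that on every connected component of $\{Z\ne0\}$ the function $\cL$ is a quotient of polynomials of degree at most $8S^2$ whose denominator has no zero in that component.
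\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Expanding the square shows that $\cL$ is a constant plus at most $n(H+1)^2+n^2(H+1)\le8n^2H^2$ integrals of the form $\int_{K(\theta)}P(\theta,x)\dd x$. Here $P$ is a polynomial of degree at most $4$ in $\theta$ and at most $2D+2$ in $x$. The polytope $K(\theta)$ is cut out of $\cube$ by at most $2\nu$ fixed affine inequalities and at most two inequalities $\fb_i+\spro{\fw_i,x}\ge0$.

Fix one such integral. Write the coefficients of all its inequalities, including those of $\cube$, as the rows of a matrix with $d+1$ columns. All minors of this matrix are polynomials of degree at most $2$ in $\theta$. Let $O$ be a connected open set on which every minor that is not identically zero has no zero. Every vertex of $K(\theta)$ is obtained by Cramer's rule from $d$ constraints with independent normals, and the value of a further constraint at such a point is, up to sign, a quotient of two minors. Hence the sets of constraints which define vertices, and the constraints active at these vertices, are the same for all $\theta\in O$. So $K(\theta)$ has constant combinatorial type on $O$.

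If $K(\theta)$ has empty interior, the integral vanishes on $O$. Otherwise order the vertices and triangulate recursively, by coning the first vertex of each face over those facets of the face which do not contain it. This triangulation depends only on the combinatorial type, and each of its simplices has constant orientation because $O$ is connected. Thus on $O$ the integral is a fixed polynomial of degree at most $2D+d+2$ in the coordinates of the vertices, with coefficients of degree at most $4$ in $\theta$.

Opposite facets of $\cube$ are parallel, so up to sign at most $b=\binom{d+2\nu+2}d$ denominators arise from Cramer's rule. Using their product as a common denominator, we see that the integral is a quotient of polynomials of degree at most $4+2b(2D+d+2)\le2b^2(D+2)$, where we used $b\ge d+2$. The sum of all integrals therefore has numerator and denominator of degree at most $16n^2H^2b^2(D+2)\le8S^2$. It remains to let $Z$ be the product, over all integrals, of all minors that are not identically zero.
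\end{proof}

\subsection{An effective \L ojasiewicz inequality for rational functions}\label{sub:loj}

We use the following two results from the literature.
\begin{enumerate}[label=(\Alph*)]
\item\label{fact:K} (Kurdyka \cite[Theorem~1]{Kurdyka}, in the semialgebraic case.) Let $R$ be a positive differentiable semialgebraic function on a bounded open subset of $\R^n$. Then there exist $c,\varepsilon>0$ and a positive, strictly increasing, semialgebraic $C^1$-function $\Psi$ on $(0,\varepsilon)$ such that $\Psi'(R)\norm{\nabla R}\ge c$ wherever $R<\varepsilon$.
\item\label{fact:QE} (Basu, Pollack, \& Roy \cite[Theorem~14.16]{BPR}.) There is a universal constant $C_0$ such that the following holds. If a subset of $\R^n\times\R^2$ is a Boolean combination of sign conditions on polynomials of degree at most $\Delta$, where $\Delta\ge2$, then its projection to $\R^2$ is a Boolean combination of sign conditions on polynomials of degree at most $\Delta^{C_0n}$.
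\end{enumerate}
We also recall that a semialgebraic function which is positive on an interval $(0,\varepsilon)$ is asymptotic to $cs^\kappa$ as $s\downarrow0$, for some $c>0$ and $\kappa\in\mathbb Q$.

\begin{lemma}\label{lem:loj}
There exists a universal constant $C_1\ge2$ with the following property. Let $P,Q$ be polynomials on $\R^n$ of degree at most $\Delta$, where $\Delta\ge2$, let $R=P/Q$ and $N=\Delta^{C_1n}$, and let $\mathcal B$ be an open ball. Then there exist $c,\varepsilon>0$ such that $\norm{\nabla R}\ge cR^{1-1/N}$ at all points of $\mathcal B$ at which $Q\ne0$ and $0<R<\varepsilon$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:loj}]
Let $O=\{x\in\mathcal B\colon Q(x)\ne0,\,R(x)>0\}$ and $\Sigma=\{(R(x),\norm{\nabla R(x)}^2)\colon x\in O\}$. The semialgebraic set $R(O)$ either misses or contains an interval $(0,\varepsilon)$. In the first case there is nothing to prove. In the second case $\mu(s)=\inf\{s'\colon(s,s')\in\Sigma\}$ defines a semialgebraic function on $(0,\varepsilon)$.

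The function $\Psi'$ in \ref{fact:K} is semialgebraic and integrable near $0$, so $\Psi'(s)=O(s^{-\alpha})$ for some $\alpha<1$. Hence $\mu(s)\ge cs^{2\alpha}$ for small $s$, and $\mu(s)$ is asymptotic to a positive multiple of $s^\kappa$ with $\kappa<2$.

The set $\Sigma$ is the projection of the set of all $(x,s,s')$ with
\begin{equation}
x\in\mathcal B,\quad Q\ne0,\quad s>0,\quad P=sQ,\quad\norm{Q\nabla P-P\nabla Q}^2=s'Q^4.
\end{equation}
These conditions have degree at most $4\Delta+1\le\Delta^4$. By \ref{fact:QE}, $\Sigma$ is described by finitely many non-zero polynomials of degree at most $\Delta'=\Delta^{4C_0n}$. Each point $(s,\mu(s))$ lies on the boundary of $\Sigma$ and is thus a zero of one of them. By semialgebraicity a single one, say $T$, satisfies $T(s,\mu(s))=0$ for all small $s$. The smallest value of $i+\kappa j$ over the monomials $s^i(s')^j$ of $T$ must then be attained at least twice. So $\kappa$ is a fraction with denominator at most $\Delta'$, and therefore $\kappa\le2-1/\Delta'$. This proves the inequality for every $N\ge2\Delta'$.
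\end{proof}

\subsection{Explicit rates for non-divergent GF trajectories}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Proposition~\ref{prop:known}\ref{known:conv} the limit $\Theta_\infty$ exists. Let $N=(8S^2)^{C_1\fd}$ and note that $N\le S^{3C_1\fd}$, since $S\ge10$. The set $\{Z\ne0\}$ of Lemma~\ref{lem:rational} is dense and has finitely many components. We apply Lemma~\ref{lem:loj} to each of the corresponding rational expressions for $\cL-\cL(\Theta_\infty)$. This gives $c,\varepsilon>0$ such that
\begin{equation}\label{eq:loj}
\norm{\cG(\theta)}\ge c\,(\cL(\theta)-\cL(\Theta_\infty))^{1-1/N}
\end{equation}
holds for all non-degenerate $\theta$ with $Z(\theta)\ne0$ in the open set
\[
O=\{\theta\in\R^\fd\colon\norm{\theta-\Theta_\infty}<1,\ 0<\cL(\theta)-\cL(\Theta_\infty)<\varepsilon\}.
\]
By Proposition~\ref{prop:known}\ref{known:c1}, inequality \eqref{eq:loj} extends to all non-degenerate $\theta\in O$. If $(\fw_i,\fb_i)=0$, then replacing $\fb_i$ by a small negative number, as in \cite[Proposition~2.12]{EJRW}, changes neither $\cL$ nor $\cG$. So \eqref{eq:loj} holds on all of $O$.

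Let $L(t)=\cL(\Theta_t)-\cL(\Theta_\infty)$. By Proposition~\ref{prop:known}\ref{known:energy} this function is non-increasing with limit $0$, and $\Theta$ is eventually constant if $L$ has a zero. Otherwise $\Theta_t\in O$ for large $t$, and \eqref{eq:loj} gives for almost all large $t$ that
\begin{equation}
(L^{-1+2/N})'(t)\ge c^2(1-\tfrac2N)\qquad\text{and}\qquad-(L^{1/N})'(t)\ge\tfrac cN\norm{\cG(\Theta_t)}.
\end{equation}
Integration yields $L(t)=O(t^{-1-2/(N-2)})$ and $\norm{\Theta_t-\Theta_\infty}\le\frac NcL(t)^{1/N}=O(t^{-1/(N-2)})$.
\end{proof}

\begin{remark}\label{rem:d1}
For $d=1$ the only non-constant denominators in the proof of Lemma~\ref{lem:rational} are $\fw_1,\dots,\fw_H$. All integrals then have the common denominator $(\fw_1\cdots\fw_H)^{2D+3}$, and the above proof gives an exponent which depends only on $H$ and $D$.
\end{remark}

\section{Prescribing the potential of a single neuron}\label{sec:profiles}

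From now on we write points of $[-1,1]^d$ as $(z,y)\in[-1,1]^{d-1}\times[-1,1]$, and $\E$ denotes the average over $z$. If $W(z,y)$ has compact support in $y$, then the integral of $\partial_y^2W$ against a ReLU neuron is, after two integrations by parts, an average of $W$ over the hyperplane of that neuron. This is a form of the well-known link between ReLU networks and the Radon transform; cf., e.g., \cite{Ongie}. In this section we determine functions of the hyperplane which arise in this way when $\partial_y^2W$ is a narrow ReLU network. Corollary~\ref{cor:cost} and Lemma~\ref{lem:link} in Subsection~\ref{sub:germs} prescribe such functions exactly near a given hyperplane. Lemma~\ref{lem:barrier} in Subsection~\ref{sub:barrier} controls them everywhere else. All constants implied by $O(\cdot)$ in this section are universal.

\subsection{Profiles and their hyperplane averages}

For $\xi=(\xi_0,\xi')=(\xi_0,\xi_1,\dots,\xi_{d-1})\in\R^d$ we write $\xi(z)=\xi_0+\spro{\xi',z}$. Since odd moments of $z$ vanish and $\E[z_jz_l]=\frac13\one_{\{j=l\}}$, we have
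\begin{equation}\label{eq:moments}
\E[\xi(z)^2]=\xi_0^2+\tfrac13\norm{\xi'}^2,\qquad\E[z\,\xi(z)^2]=\tfrac23\xi_0\xi',\qquad\E[\xi(z)^3]=\xi_0^3+\xi_0\norm{\xi'}^2.
\end{equation}

\begin{definition}[Profiles]
A \emph{spline} of degree $n$ with $\kappa$ knots is a function of the form $s\mapsto\sum_{j=1}^\kappa c_j(s-s_j)_+^n$. A \emph{profile of size $\kappa$} is a finite sum
\[
W(z,y)=\textstyle\sum_lG_l(y-\spro{\gamma^{(l)},z}),\qquad(z,y)\in[-1,1]^{d-1}\times\R,
\]
where $\gamma^{(l)}\in\R^{d-1}$ and the $G_l$ are compactly supported splines of degree $3$ with at most $\kappa$ knots in total. We set $\widehat W(\xi)=\E[W(z,\xi(z))]$ for $\xi\in\R^d$.
\end{definition}

A profile $W$ of size $\kappa$ is twice continuously differentiable, vanishes for large $\abs y$, and satisfies $\partial_y^2W\in\cF_{d,\kappa}$.

\begin{definition}[Cost]
A function defined near $0\in\R^d$ has \emph{cost} at most $\kappa$ if it agrees near $0$ with $\widehat W$ for a profile $W$ of size $\kappa$.
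\end{definition}

The cost of a linear combination is at most the sum of the costs of its terms.

\subsection{Rational functions of small cost}\label{sub:germs}

\begin{lemma}\label{lem:corner}
Let $J\subseteq\{1,\dots,d-1\}$, let $\gamma\in\R^{d-1}$ satisfy $\gamma_j\ge1$ for $j\in J$ and $\sum_{l\notin J}\abs{\gamma_l}\le\frac14$, let $\Pi_J=\prod_{j\in J}(\gamma_j-\xi_j)$, and let $P$ be a polynomial of degree at most $3$. Then the function
\begin{equation}\label{eq:corner}
\xi\mapsto\frac1{\Pi_J}\,\E\Bigl[P\Bigl(\xi_0-\sum_{j\in J}\xi_j+\sum_{l\notin J}(\xi_l-\gamma_l)z_l\Bigr)\Bigr]
\end{equation}
has cost at most $2\abs J+8$.
\end{lemma}

Here and below, complements of index sets are taken in $\{1,\dots,d-1\}$.

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Let $n=\abs J+3$. For distinct $s_0,\dots,s_n$ the powers $(s-s_j)^n$ form a basis of the polynomials of degree at most $n$. With $n+1$ knots in $[-1,-\frac12]$ and $n+1$ knots in $[\frac12,1]$ we thus obtain a spline $G$ of degree $n$ which equals $P$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Consider the profile
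\[
W(z,y)=2^{\abs J}G^{(\abs J)}\bigl(y-\spro{\gamma,z}-\textstyle\sum_{j\in J}\gamma_j\bigr)
\]
of size $2n+2$. Let $\sum_{j=0}^{d-1}\abs{\xi_j}\le\frac14$ and $s=\xi_0+\sum_{l\notin J}(\xi_l-\gamma_l)z_l$. By the fundamental theorem of calculus, the average of $W(z,\xi(z))$ over the variables $z_j$, $j\in J$, equals
\begin{equation}
\frac1{\Pi_J}\sum_{\epsilon\in\{-1,1\}^J}\Bigl(\prod_{j\in J}\epsilon_j\Bigr)\,G\Bigl(s-\sum_{j\in J}\epsilon_j\xi_j-\sum_{j\in J}(1-\epsilon_j)\gamma_j\Bigr).
\end{equation}
We have $\abs{s-\sum_{j\in J}\epsilon_j\xi_j}\le\frac12$. Hence every term with some $\epsilon_j=-1$ vanishes, and in the remaining term $G$ can be replaced by $P$. Averaging over the other variables gives \eqref{eq:corner}.
\end{proof}

\begin{cor}\label{cor:cost}
Let $J$ and $\Pi_J$ be as in Lemma~\ref{lem:corner} and let $l\in\{1,\dots,d-1\}$. Then
\begin{enumerate}[label=(\roman*)]
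\item\label{cost:affine} $1/\Pi_J$ and $\xi_l/\Pi_J$ have cost $O(\abs J+1)$, and $\xi_0/\Pi_J$ has cost $O((\abs J+1)^2)$,
\item\label{cost:square} $\xi_0^2/\prod_{j=1}^{d-1}(1-\xi_j)$ has cost $O(d^3)$, and
\item\label{cost:simple} $\E[\xi(z)^2]$, $\E[\xi(z)^3]$, $\E[\xi(z)_+^3]$, and $\xi_l^2/(1-\xi_l)$ have cost $O(1)$.
\end{enumerate}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:cost}]
We apply Lemma~\ref{lem:corner}, with the entries of $\gamma$ outside $J$ equal to $0$ unless stated otherwise. The choice $P=1$ gives $1/\Pi_J$. If $l\in J$, then $\xi_l/\Pi_J=\gamma_l/\Pi_J-1/\Pi_{J\setminus\{l\}}$. If $l\notin J$, take $P(s)=s^2$. By \eqref{eq:moments}, the functions \eqref{eq:corner} for $\gamma_l=-\frac14$ and for $\gamma_l=\frac14$ differ by $\xi_l/(3\Pi_J)$. The choice $P(s)=s$ gives $(\xi_0-\sum_{j\in J}\xi_j)/\Pi_J$. This proves \ref{cost:affine}. In particular, every affine function of $\xi$ divided by $\Pi_J$ has cost $O(d^2)$.

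For \ref{cost:square} let $J=\{1,\dots,d-1\}$, $\gamma=(1,\dots,1)$, and $s=\xi_0-\sum_{j\in J}\xi_j$. Then $s^2/\Pi_J$ has cost $O(d)$, and the claim follows from
\begin{equation}
\frac{\xi_0^2}{\Pi_J}=\frac{s^2}{\Pi_J}+\sum_{j\in J}\Bigl(\frac{\xi_0+s}{\Pi_J}-\frac{\xi_0+s}{\Pi_{J\setminus\{j\}}}\Bigr).
\end{equation}

The first two functions in \ref{cost:simple} are the case $J=\varnothing$ of Lemma~\ref{lem:corner}. For the third take $W(z,y)=y_+^3-\sum_{j=1}^4c_j(y-j)_+^3$, where $\sum_{j=1}^4c_j(y-j)^3=y^3$. The last one equals $\xi_l/(1-\xi_l)-\xi_l$ and is covered by \ref{cost:affine}.
\end{proof}

The next lemma provides one link of a chain like \eqref{eq:chain}. It also provides the monomial $\xi_0\xi_j^2$ up to an error which vanishes when the link is satisfied.

\begin{lemma}\label{lem:link}
Let $k\ge2$ and $g(u,v)=u-(1-u)v^k$. Then there exist functions $\chi_1,\chi_2$, analytic near $0\in\R^2$ and with $\chi_1(0)>0$, such that for all distinct $j,l\in\{1,\dots,d-1\}$ the functions
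\begin{equation}
(\chi_1g^2)(\xi_l,\xi_j)\qquad\text{and}\qquad\xi_0\bigl[\xi_j^2+(\chi_2g)(\xi_l,\xi_j)\bigr]
\end{equation}
have cost $O(k)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:link}]
Let $Q(v)=\prod_{i=1}^{2k}(i-v)$. Let $\mathcal R$ be the space of functions $P(u,v)/[(1-u)(2-u)Q(v)]$ with a polynomial $P$ of degree at most $2$ in $u$ and at most $2k$ in $v$. By partial fractions, $\mathcal R$ is spanned by the $3(2k+1)$ products of one of the functions $1,\frac1{1-u},\frac1{2-u}$ with one of the functions $1,\frac1{1-v},\dots,\frac1{2k-v}$. Corollary~\ref{cor:cost}\ref{cost:affine} with $\abs J\le2$ hence shows for every $R\in\mathcal R$ that $R(\xi_l,\xi_j)$ and $\xi_0R(\xi_l,\xi_j)$ have cost $O(k)$.

With $\chi_1=1/[(1-u)(2-u)Q(v)]$ we have $\chi_1g^2\in\mathcal R$. Next write $v^2Q(v)=v^kQ_1(v)+Q_2(v)$ with $\deg Q_1=k+2\le2k$ and $\deg Q_2<k$, and let $\chi_2=Q_1(v)/[(1-u)Q(v)]$. Then
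\[
v^2+\chi_2g=\frac{uQ_1(v)+(1-u)Q_2(v)}{(1-u)Q(v)}\in\mathcal R.\qedhere
\]
\end{proof}

\subsection{Barriers}\label{sub:barrier}

\begin{lemma}\label{lem:barrier}
Let $W_1,\dots,W_n$ be profiles with $\widehat W_i(0)=0$ for all $i$, and let $\varepsilon>0$. Then there exists a profile $B$ of size $10$ such that $\widehat B$ vanishes near $0$ and such that $\widehat B\ge0$ and $\sum_i\abs{\widehat W_i}\le\varepsilon+\widehat B$ on $\R^d$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Choose $K>0$ such that all $W_i$ vanish for $\abs y\ge K$. The proportion of $z$ with $\abs{\xi(z)}<K$ is at most $K/\max_{j\ge1}\abs{\xi_j}$, and it is zero if $\abs{\xi_0}\ge K+\sum_{j\ge1}\abs{\xi_j}$. So the continuous functions $\widehat W_i$ tend to $0$ at infinity. The set $\cK=\{\sum_i\abs{\widehat W_i}\ge\varepsilon\}$ is therefore compact, and it does not contain $0$. Choose $\eta\in(0,K)$ with $\max_z\abs{\xi(z)}>\eta$ for all $\xi\in\cK$. Every $\xi\in\cK$ also satisfies $\min_z\abs{\xi(z)}<K$, and hence $\eta<\abs{\xi(z)}<K$ on a set of positive measure.

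Let $B_0(z,y)$ be the sum of two cubic B-splines in $y$, with five knots each, which are positive exactly on $(\eta,K)$ and on $(-K,-\eta)$. Then $\widehat B_0$ is continuous, non-negative, zero near $0$, and positive on $\cK$. A large multiple of $B_0$ has the required properties.
\end{proof}

\section{Degenerate global minimum points of the risk function}\label{sec:construction}

In this section we construct the target of Theorem~\ref{thm:slow}. The optimal ANN has equally spaced parallel hyperplanes and outer weights $1,-2,1,-2,\dots$. Three consecutive neurons with weights $1,-2,1$ form a hat function, and neighboring hats share one neuron. Tilting a hat as a whole is a shear, which preserves volume. In Proposition~\ref{prop:flat} in Subsection~\ref{sub:flat} we show that, as long as neighboring hats tilt in orthogonal directions, all these tilts together form an exactly flat valley of a model risk. This valley has dimension $m$. A shared neuron carries the tilts of both of its hats, so a potential acting on this one neuron can link them. In Proposition~\ref{prop:target} in Subsection~\ref{sub:target} we use the results of Section~\ref{sec:profiles} to realize both the model risk and a chain of $m$ links, and we use Lemma~\ref{lem:ident} in Subsection~\ref{sub:coords} to show that the resulting minimum is global. Corollary~\ref{cor:normal} in Subsection~\ref{sub:normal} gives the normal form.

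\subsection{Coordinates near the optimal realization function}\label{sub:coords}

\begin{setting}\label{set:hats}
Let $d,H\ge3$, $\cube=[-1,1]^d$, $\dens=1$, $p=\lfloor\frac{H-1}2\rfloor$, and $h=\frac2{H+1}$, and let $m$ be as in \eqref{eq:m}. For $i\in\{0,\dots,H+1\}$ let $y_i=-1+ih$, and let $a_i^*=1$ for odd $i$ and $a_i^*=-2$ for even $i$. Let $\norm\phi_2^2=\E\int_{-1}^1\phi(z,y)^2\dd y$.

Let $\Omega$ be the Euclidean space of all $\omega=(\ell,(a_i,q_i)_{i=1}^H)$, where $\ell$ is an affine function on $\R^d$, $a_i\in\R$, and $q_i=(q_{i,0},q_i')=(q_{i,0},\dots,q_{i,d-1})\in\R^d$. Let
\begin{equation}
\cN_\omega(z,y)=\ell(z,y)+\sum_{i=1}^Ha_i\,(y-y_i-q_i(z))_+,\qquad\omega_*=(0,(a_i^*,0)_{i=1}^H),\qquad\cN_*=\cN_{\omega_*}.
\end{equation}
Let $\Omega_0$ be the set of $\omega$ with $\max_z\abs{q_i(z)}<\frac h2$ and $\frac12<a_i/a_i^*<2$ for all $i$.

For $r\in\{1,\dots,p\}$ let $J_r=\{j\in\{1,\dots,d-1\}\colon j\equiv r\bmod2\}$, and let $\pi_r$ be the orthogonal projection of $\R^{d-1}$ onto the coordinate subspace $\R^{J_r}$. Let $V\subseteq\Omega$ be the affine subspace of all $\omega$ such that $\ell=0$, such that $a_i=a_i^*$ and $q_{i,0}=0$ for all $i$, and such that
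\begin{equation}\label{eq:V}
q_{2r}'=\tau_r\qquad\text{and}\qquad q_{2r+1}'=\tau_r+\tau_{r+1}
\end{equation}
hold for all indices $2r,2r+1$ in $\{1,\dots,H\}$, with some $\tau_1\in\R^{J_1},\dots,\tau_p\in\R^{J_p}$ and $\tau_0=\tau_{p+1}=0$.
\end{setting}

The sets $J_r$ are non-empty because $d\ge3$, and $\dim V=\sum_r\abs{J_r}=m$. The affine term $\ell$ is included because a competing ANN may have neurons of either orientation.

\begin{lemma}\label{lem:ident}
Assume Setting~\ref{set:hats} and let
\begin{equation}\label{eq:Lambda}
\Lambda_\omega(z,y)=\ell(z,y)+\sum_{i=1}^H\bigl[(a_i-a_i^*)(y-y_i)-a_i^*q_i(z)\bigr]\one_{\{y>y_i\}}.
\end{equation}
Then
\begin{enumerate}[label=(\roman*)]
\item\label{ident:local} near $\omega_*$ it holds that $\norm{\cN_\omega-\cN_*-\Lambda_\omega}_2=O(\norm{\omega-\omega_*}^{3/2})$ and $\norm{\cN_\omega-\cN_*}_2\asymp\norm{\omega-\omega_*}$, and
\item\label{ident:global} for every neighborhood $\Omega_1$ of $\omega_*$ there exists $\eta>0$ such that for every $\theta\in\R^\fd$ with $\norm{\cN^\theta-\cN_*}_2\le\eta$ there exists $\omega\in\Omega_1$ with $\cN^\theta=\cN_\omega$.
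\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Let $\varepsilon=\norm{\omega-\omega_*}$. The function $\cN_\omega-\cN_*-\Lambda_\omega$ is $O(\varepsilon)$ on the sets $\{\abs{y-y_i}\le\abs{q_i(z)}\}$, which have measure $O(\varepsilon)$, and it is $O(\varepsilon^2)$ elsewhere. The linear map $\omega-\omega_*\mapsto\Lambda_\omega$ is injective, since $\ell$ and the brackets in \eqref{eq:Lambda} can be read off successively from the slabs $\{y_i<y<y_{i+1}\}$. This proves \ref{ident:local}.

For \ref{ident:global} let $\norm{\cN^{\theta_n}-\cN_*}_2\to0$. It suffices to show that along a subsequence $\cN^{\theta_n}=\cN_{\omega_n}$ with $\omega_n\to\omega_*$. Write $\cN^{\theta_n}$ as a constant plus a linear combination of $H$ functions $(\phi_{n,i})_+$, where the $\phi_{n,i}$ are affine with coefficient vectors of norm $1$. Along a subsequence we have $\phi_{n,i}\to\phi_i\ne0$ for all $i$.

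Suppose that a hyperplane $\{y=y_j\}$ is not the zero set of any $\phi_i$. Then it contains an interior point of $\cube$ at which no $\phi_i$ vanishes. On a fixed small ball around this point $\cN^{\theta_n}$ is affine for large $n$. Hence $\cN_*$ is affine there, which contradicts $a_j^*\ne0$. There are $H$ such hyperplanes, so after relabeling $\phi_i$ is a non-zero multiple of $y-y_i$ for each $i$.

The identity $\phi_+=\phi+(-\phi)_+$ now shows for large $n$ that $\cN^{\theta_n}=\cN_{\omega_n}$, where all components $q_i$ of $\omega_n$ tend to $0$. The functions $1,z_1,\dots,z_{d-1},y,(y-y_1)_+,\dots,(y-y_H)_+$ are linearly independent on $\cube$. Therefore the components $\ell$ and $a_i$ of $\omega_n$ converge to those of $\omega_*$.
\end{proof}

\subsection{An exactly flat valley}\label{sub:flat}

\begin{prop}\label{prop:flat}
Assume Setting~\ref{set:hats} and define $A,\cE\colon\Omega_0\to\R$ by
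\begin{align}
A(\omega)&=\norm{\cN_\omega-\cN_*}_2^2+\frac13\sum_{i=1}^Ha_ia_i^*\,\E[q_i(z)_+^3],\label{eq:A}\\
\cE(\omega)&=A(\omega)+\frac13\sum_{r=1}^p\Bigl[a_{2r}(h+q_{2r,0})\norm{\pi_rq_{2r}'}^2-a_{2r+1}q_{2r+1,0}\norm{\pi_rq_{2r+1}'}^2\Bigr].\label{eq:E}
\end{align}
Then $\cE$ is a polynomial, and $\cE(\omega)\asymp\dist(\omega,V)^2$ near $\omega_*$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:flat}]
\emph{Step 1: $\cE$ is a polynomial.} For $s,s'\in[-1,1]$ we have
\[
\int_{-1}^1(y-s)_+(y-s')_+\dd y=\int_{s'}^1(y-s)(y-s')\dd y+\tfrac16(s-s')_+^3.
\]
Expand $\norm{\cN_\omega-\cN_*}_2^2$ for fixed $z$. On $\Omega_0$ any two kinks keep their order, except for the pairs $(s,s')=(y_i+q_i(z),y_i)$. These occur with the coefficient $-2a_ia_i^*$, so their non-polynomial part is cancelled by the sum in \eqref{eq:A}.

\emph{Step 2: $\nabla\cE=0$ on $V\cap\Omega_0$.} Let $\omega\in V\cap\Omega_0$, let $\Delta=\cN_\omega-\cN_*$, and set $q_{H+1}=0$. For $i\in\{1,\dots,H+1\}$ let $\bar y_i=y_i+q_i(z)$ and
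\begin{equation}
I_{i,2}=2\int_{-1}^{\bar y_i}\Delta\dd y+a_i^*q_i(z)_+^2,\qquad I_{i,3}=6\int_{-1}^{\bar y_i}(\bar y_i-y)\Delta\dd y+a_i^*q_i(z)_+^3.
\end{equation}
In these integrals the neurons $j>i$ do not contribute, and the contribution of neuron $i$ cancels the added term. Thus for $n\in\{2,3\}$ we have
\[
I_{i,n}=\sum_{1\le j<i}a_j^*\bigl[(y_i-y_j+q_i(z)-q_j(z))^n-(y_i-y_j+q_i(z))^n\bigr].
\]
With $c_{ij}=\norm{q_j'}^2-2\spro{q_i',q_j'}$, formula \eqref{eq:moments} gives
\begin{equation}\label{eq:I}
\begin{gathered}
\E[I_{i,2}]=\frac13\sum_{j<i}a_j^*c_{ij},\qquad\E[zI_{i,2}]=-\frac23\sum_{j<i}a_j^*(y_i-y_j)q_j',\\
\E[I_{i,3}]=\sum_{j<i}a_j^*(y_i-y_j)c_{ij}.
\end{gathered}
\end{equation}
Let $\cT_r=\{2r-1,2r,2r+1\}$ for $r\in\{1,\dots,p\}$. By \eqref{eq:V} and the orthogonality of $\tau_r$ and $\tau_{r+1}$,
\[
q_j'=\sum_{r\colon j\in\cT_r}\tau_r\qquad\text{and}\qquad c_{ij}=\sum_{r\colon j\in\cT_r}\bigl(\norm{\tau_r}^2-2\spro{q_i',\tau_r}\bigr).
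\]
So the sums in \eqref{eq:I} split into contributions of the individual hats. The weights on $\cT_r$ are $1,-2,1$, whence
\[
\Bigl(\sum_{j\in\cT_r,\,j<i}a_j^*,\ \sum_{j\in\cT_r,\,j<i}a_j^*(y_i-y_j)\Bigr)=\begin{cases}(1,h)&\colon i=2r\\(-1,0)&\colon i=2r+1\\(0,0)&\colon\text{else}.\end{cases}
\]
Moreover, $\spro{q_i',\tau_r}=\norm{\tau_r}^2$ for $i\in\cT_r$. We obtain
\begin{equation}\label{eq:table}
\bigl(\E[I_{i,2}],\E[zI_{i,2}],\E[I_{i,3}]\bigr)=\begin{cases}\bigl(-\frac13\norm{\tau_r}^2,\,-\frac{2h}3\tau_r,\,-h\norm{\tau_r}^2\bigr)&\colon i=2r,\ 1\le r\le p\\[2pt]\bigl(\frac13\norm{\tau_r}^2,\,0,\,0\bigr)&\colon i=2r+1,\ 1\le r\le p\\[2pt](0,0,0)&\colon\text{else}.\end{cases}
\end{equation}
The index $i=H+1$ belongs to the last case. This means that $\Delta$ is orthogonal to $1$, $z_1,\dots,z_{d-1}$, and $1-y$, that is, to all affine functions. Hence $\nabla_\ell A(\omega)=0$. It also allows us to replace $(y-\bar y_i)_+$ by $(\bar y_i-y)_+$ and $-\one_{\{y>\bar y_i\}}$ by $\one_{\{y<\bar y_i\}}$ in the other derivatives of $A$. For $i\le H$ this gives
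\[
\partial_{a_i}A(\omega)=\tfrac13\E[I_{i,3}],\qquad\partial_{q_{i,0}}A(\omega)=a_i^*\,\E[I_{i,2}],\qquad\nabla_{q_i'}A(\omega)=a_i^*\,\E[zI_{i,2}].
\]
On the other hand, the derivatives of $\cE-A$ at $\omega$ with respect to $a_{2r}$, $q_{2r,0}$, $q_{2r}'$, and $q_{2r+1,0}$ are
\[
\tfrac h3\norm{\tau_r}^2,\qquad\tfrac13a_{2r}^*\norm{\tau_r}^2,\qquad\tfrac{2h}3a_{2r}^*\tau_r,\qquad-\tfrac13a_{2r+1}^*\norm{\tau_r}^2
\]
for $1\le r\le p$, and all its other derivatives vanish at $\omega$. Comparison with \eqref{eq:table} shows that $\nabla\cE(\omega)=0$. Since $\cE(\omega_*)=0$, the function $\cE$ itself vanishes on the convex set $V\cap\Omega_0$.

\emph{Step 3: the Hessian at $\omega_*$.} By Lemma~\ref{lem:ident}\ref{ident:local}, the quadratic part of $\cE$ at $\omega_*$ is
\[
\norm{\Lambda_\omega}_2^2-\tfrac{2h}3\textstyle\sum_{r=1}^p\norm{\pi_rq_{2r}'}^2.
\]
On the slab $\{y_i<y<y_{i+1}\}$, $0\le i\le H$, write $\Lambda_\omega=\phi(y)+\spro{\zeta_i,z}$. Then $\zeta_0=\nabla_z\ell$ and $\zeta_i-\zeta_{i-1}=-a_i^*q_i'$. In particular, $q_{2r}'=\frac12(\zeta_{2r}-\zeta_{2r-1})$. Furthermore, $\norm{\Lambda_\omega}_2^2=\int_{-1}^1\phi^2\dd y+\frac h3\sum_{i=0}^H\norm{\zeta_i}^2$. With $\pi_r^\perp=\mathrm{id}-\pi_r$, the parallelogram law shows that the quadratic part equals
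\begin{equation}
\begin{split}
&\int_{-1}^1\phi^2\dd y+\frac h3\Bigl[\norm{\zeta_0}^2+\sum_{i=2p+1}^H\norm{\zeta_i}^2\Bigr]\\
&\qquad+\frac h3\sum_{r=1}^p\Bigl[\norm{\pi_r^\perp\zeta_{2r-1}}^2+\norm{\pi_r^\perp\zeta_{2r}}^2+\tfrac12\norm{\pi_r(\zeta_{2r-1}+\zeta_{2r})}^2\Bigr].
\end{split}
\end{equation}
This is non-negative. If it vanishes, then $\phi=0$ and $\zeta_0=0$, which gives $\ell=0$, $a_i=a_i^*$, and $q_{i,0}=0$. In addition, $\zeta_i=0$ for $i>2p$ and $\tau_r:=\zeta_{2r}=-\zeta_{2r-1}\in\R^{J_r}$, which gives \eqref{eq:V}. So the Hessian of $\cE$ at $\omega_*$ is positive definite on the directions orthogonal to $V$, and by continuity the same holds near $\omega_*$. Step~2 and Taylor's formula at the orthogonal projection of $\omega$ onto $V$ now prove the claim.
\end{proof}

\subsection{Construction of the target function}\label{sub:target}

List the $m$ free coordinates of $\tau_1,\dots,\tau_p$, in this order, as $\sigma_1,\dots,\sigma_m$. Thus $\sigma_\mu$ is the coordinate with index $j(\mu)\in J_{r(\mu)}$ of $\tau_{r(\mu)}$, where $r(\mu)$ is non-decreasing in $\mu$. Choose in addition an index $j(m+1)\notin J_p$. Then $j(\mu+1)\ne j(\mu)$ for all $\mu\in\{1,\dots,m\}$. Define linear functions on $\Omega$ by
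\begin{equation}\label{eq:uv}
u_\mu=q_{2r(\mu)+1,\,j(\mu+1)}\qquad\text{and}\qquad v_\mu=q_{2r(\mu)+1,\,j(\mu)}.
\end{equation}
Both belong to the same neuron. By \eqref{eq:V} they satisfy
\begin{equation}\label{eq:uvV}
(u_\mu,v_\mu)=(\sigma_{\mu+1},\sigma_\mu)\quad\text{on }V,\qquad\text{where }\sigma_{m+1}=0.
\end{equation}

\begin{prop}\label{prop:target}
There exists a universal constant $\fC$ with the following property. Assume Setting~\ref{set:hats} and let $k\ge2$. Then there exist $M\le\fC\,dH(d^2+k)$, $f\in\cF_{d,M}$, and $\delta>0$ such that
\begin{enumerate}[label=(\roman*)]
\item\label{target:global} every $\theta\in\R^\fd$ with $\norm{\cN^\theta-f}_2\le\norm{\cN_*-f}_2$ satisfies $\cN^\theta=\cN_*$, and
\item\label{target:local} the function $F(\omega)=\norm{\cN_\omega-f}_2^2-\norm{\cN_*-f}_2^2$ is analytic near $\omega_*$ and satisfies there
\begin{equation}\label{eq:F}
F(\omega)\asymp\dist(\omega,V)^2+\sum_{\mu=1}^m(u_\mu-\psi(v_\mu))^2,\qquad\text{where }\psi(v)=\frac{\delta v^k}{\delta^k+v^k}.
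\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:target}]
\emph{Step 1: choice of the profiles.} Let $g,\chi_1,\chi_2$ be as in Lemma~\ref{lem:link}. By that lemma and Corollary~\ref{cor:cost} there exist profiles $X_i,Y_i$, $1\le i\le H$, each of size at most a universal multiple of $d^3+dk$, such that near $\xi=0$ we have for $1\le r\le p$ that
\begin{equation}\label{eq:XY}
\begin{aligned}
\widehat X_{2r}(\xi)&=h\Bigl[\E[\xi(z)^2]-\frac{2\xi_0^2}{\prod_{j=1}^{d-1}(1-\xi_j)}-\sum_{l\notin J_r}\frac{\xi_l^2}{1-\xi_l}\Bigr],\\
\widehat X_{2r+1}(\xi)&=\sum_{\mu\colon r(\mu)=r}(\chi_1g^2)(\xi_{j(\mu+1)},\xi_{j(\mu)}),\\
\widehat Y_{2r}(\xi)&=\tfrac13a_{2r}^*\E[\xi(z)_+^3]+\tfrac13\E[\xi(z)^3],\\
\widehat Y_{2r+1}(\xi)&=\tfrac13a_{2r+1}^*\E[\xi(z)_+^3]-\tfrac13\sum_{\mu\colon r(\mu)=r}\xi_0\bigl[\xi_{j(\mu)}^2+(\chi_2g)(\xi_{j(\mu+1)},\xi_{j(\mu)})\bigr],
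\end{aligned}
\end{equation}
and that $\widehat X_i=0$ and $\widehat Y_i(\xi)=\frac13a_i^*\E[\xi(z)_+^3]$ for the remaining indices $i$. By \eqref{eq:moments} we can write $\widehat X_{2r}(\xi)=\frac h3\norm{\pi_r\xi'}^2-T_r(\xi)$, where
\[
T_r(\xi)=h\xi_0^2\Bigl(\frac2{\prod_{j=1}^{d-1}(1-\xi_j)}-1\Bigr)+h\sum_{l\notin J_r}\xi_l^2\Bigl(\frac1{1-\xi_l}-\frac13\Bigr).
\]
Fix $\rho>0$ so small that for arguments of norm at most $\rho$ all these formulas hold, $\chi_1$ and $\chi_2$ are analytic, $\chi_1$ is positive, and
\begin{equation}\label{eq:T}
0\le T_r(\xi)\le2h\bigl(\xi_0^2+\textstyle\sum_{l\notin J_r}\xi_l^2\bigr).
\end{equation}
By Lemma~\ref{lem:ident}\ref{ident:local} there exist $c_0>0$ and a neighborhood $\Omega_1\subseteq\Omega_0$ of $\omega_*$ on which $\norm{\cN_\omega-\cN_*}_2^2\ge c_0\norm{\omega-\omega_*}^2$. Let $B$ be the profile which Lemma~\ref{lem:barrier} provides for $X_1,Y_1,\dots,X_H,Y_H$ and $\varepsilon=c_0\rho^2/(4H)$. None of these choices depends on $\delta$.

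\emph{Step 2: the target.} For $\delta\in(0,1]$ let $W_i=X_i+\delta Y_i+a_i^*B$ and
\begin{equation}\label{eq:f}
f(z,y)=\cN_*(z,y)-\frac12\sum_{i=1}^H(\partial_y^2W_i)\Bigl(z,\frac{y-y_i}\delta\Bigr).
\end{equation}
Then $f\in\cF_{d,M}$ with $M\le\fC\,dH(d^2+k)$. The $i$-th summand is bounded uniformly in $\delta$ and vanishes unless $\abs{y-y_i}=O(\delta)$. Hence
\begin{equation}\label{eq:small}
\norm{f-\cN_*}_2=O(\delta^{1/2})\qquad\text{as }\delta\downarrow0.
\end{equation}
This summand is the second $y$-derivative of $\delta^2W_i(z,(y-y_i)/\delta)$, which for small $\delta$ is supported in $\{\abs{y-y_i}<h/2\}$. For $\omega\in\Omega_0$ the only kink of $\cN_\omega(z,\cdot)$ in this interval is $y_i+q_i(z)$. Two integrations by parts and $\widehat W_i(0)=0$ therefore give
\begin{equation}\label{eq:Fformula}
F(\omega)=\norm{\cN_\omega-\cN_*}_2^2+\delta^2\sum_{i=1}^Ha_i\widehat W_i(q_i/\delta)\qquad\text{for all }\omega\in\Omega_0.
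\end{equation}

\emph{Step 3: the ball $\norm{\omega-\omega_*}\le\rho\delta$.} Let
\begin{equation}\label{eq:gmu}
g_\mu=\delta\,g(u_\mu/\delta,v_\mu/\delta)=u_\mu-(\delta-u_\mu)(v_\mu/\delta)^k.
\end{equation}
On the ball we may insert \eqref{eq:XY} into \eqref{eq:Fformula}. Using \eqref{eq:moments} and $\sum_{\mu\colon r(\mu)=r}\xi_{j(\mu)}^2=\norm{\pi_r\xi'}^2$, we obtain $F=\cE+F_1+F_2+F_3+F_4$ with
\begin{align*}
F_1&=\delta^2\sum_{r=1}^p\abs{a_{2r}}\,T_r(q_{2r}/\delta),\qquad F_2=\sum_{\mu=1}^ma_{2r(\mu)+1}\,\chi_1\,g_\mu^2,\\
F_3&=\frac13\sum_{r=1}^pa_{2r}q_{2r,0}\Bigl(q_{2r,0}^2+\sum_{l\notin J_r}q_{2r,l}^2\Bigr)-\frac\delta3\sum_{\mu=1}^ma_{2r(\mu)+1}\,q_{2r(\mu)+1,0}\,\chi_2\,g_\mu,\\
F_4&=\delta^2\sum_{i=1}^Ha_ia_i^*\widehat B(q_i/\delta).
\end{align*}
Here $\chi_1$ and $\chi_2$ are evaluated at $(u_\mu/\delta,v_\mu/\delta)$. The coordinates $q_{i,0}$ and $q_{2r,l}$, $l\notin J_r$, vanish on $V$ and are thus bounded in modulus by $\dist(\omega,V)$. Together with \eqref{eq:T} this shows, with constants independent of $\delta$, that
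\[
0\le F_1\le C\dist(\omega,V)^2,\qquad F_2\asymp\sum_\mu g_\mu^2,\qquad\abs{F_3}\le C\delta\Bigl(\dist(\omega,V)^2+\sum_\mu g_\mu^2\Bigr).
\]
By Proposition~\ref{prop:flat} we conclude for all sufficiently small $\delta$ that
\begin{equation}\label{eq:ball}
F-F_4\asymp\dist(\omega,V)^2+\sum_{\mu=1}^mg_\mu^2\qquad\text{whenever }\norm{\omega-\omega_*}\le\rho\delta.
\end{equation}
Near $\omega_*$ the term $F_4$ vanishes, the other terms are analytic, and $g_\mu=(1+(v_\mu/\delta)^k)(u_\mu-\psi(v_\mu))$. This proves \ref{target:local}.

If the right-hand side of \eqref{eq:ball} vanishes, then $\omega\in V$, and \eqref{eq:uvV} and \eqref{eq:gmu} give successively $\sigma_m=0$, $\sigma_{m-1}=0$, \dots, $\sigma_1=0$. Since $F_4\ge0$, it follows that $F(\omega)>0$ for $0<\norm{\omega-\omega_*}\le\rho\delta$.

\emph{Step 4: global minimality.} On $\Omega_1$ we have $a_ia_i^*\ge\abs{a_i}$ and $\abs{a_i}\le4$. The choice of $B$ thus gives
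\[
a_i\widehat W_i\ge\abs{a_i}\bigl(\widehat B-\abs{\widehat X_i}-\abs{\widehat Y_i}\bigr)\ge-4\varepsilon.
\]
By \eqref{eq:Fformula} we get $F(\omega)\ge c_0(\norm{\omega-\omega_*}^2-\rho^2\delta^2)$ on $\Omega_1$. Together with Step~3 this shows that $F>0$ on $\Omega_1\setminus\{\omega_*\}$.

Let $\eta$ be the number which Lemma~\ref{lem:ident}\ref{ident:global} provides for $\Omega_1$. By \eqref{eq:small} we may assume that $2\norm{f-\cN_*}_2\le\eta$. If $\norm{\cN^\theta-f}_2\le\norm{\cN_*-f}_2$, then $\norm{\cN^\theta-\cN_*}_2\le\eta$, so that $\cN^\theta=\cN_\omega$ for some $\omega\in\Omega_1$ with $F(\omega)\le0$. This forces $\omega=\omega_*$ and proves \ref{target:global}.
\end{proof}

\subsection{A normal form for the risk function}\label{sub:normal}

\begin{cor}\label{cor:normal}
Assume Setting~\ref{set:hats}, let $k$ and $f$ be as in Proposition~\ref{prop:target}, and let $N=2k^m$. Let $\vartheta\in\R^\fd$ be given by $\fw_i=(0,\dots,0,1)$, $\fb_i=-y_i$, $\fv_i=a_i^*$, and $\fc=0$. Then $\vartheta$ is a global minimum point of $\cL$, and there exist analytic coordinates $(x,s,\lambda)\in\R^{\fd-H-1}\times\R\times\R^H$ centered at $\vartheta$ in which
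\begin{equation}
\cL(\theta)-\cL(\vartheta)=\norm x^2+s^N\qquad\text{and}\qquad\norm{\cN^\theta-\cN_*}_2\asymp\norm x+\abs s.
\end{equation}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:normal}]
We have $\cN^\vartheta=\cN_*$ and $\cL(\theta)=2^{d-1}\norm{\cN^\theta-f}_2^2$, so the first claim follows from Proposition~\ref{prop:target}\ref{target:global}. Let $\Omega'\supseteq V$ be the subspace of $\Omega$ on which $\ell$ is constant. The formulas
\[
\fw_i=(1+\lambda_i)(-q_i',1),\qquad\fb_i=-(1+\lambda_i)(y_i+q_{i,0}),\qquad\fv_i=\frac{a_i}{1+\lambda_i},\qquad\fc=\ell
\]
define an analytic diffeomorphism from a neighborhood of $(\omega_*,0)$ in $\Omega'\times\R^H$ onto a neighborhood of $\vartheta$. It satisfies $\cN^\theta=\cN_\omega$ and $\cL(\theta)-\cL(\vartheta)=2^{d-1}F(\omega)$.

Describe $\omega\in\Omega'$ by the component $\omega^\perp$ of $\omega-\omega_*$ orthogonal to $V$ and by the coordinates $\sigma_1,\dots,\sigma_m$ of the projection of $\omega$ onto $V$. Then \eqref{eq:uvV} holds up to errors $O(\norm{\omega^\perp})$. The functions
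\[
\tilde x=\bigl(\omega^\perp,\ \sigma_2-\psi(\sigma_1),\ \dots,\ \sigma_m-\psi(\sigma_{m-1})\bigr)\qquad\text{and}\qquad\tilde s=\sigma_1
\]
are analytic coordinates on $\Omega'$ near $\omega_*$. In these coordinates $\psi(\sigma_m)=\psi^{\circ m}(\tilde s)+O(\norm{\tilde x})$, and the $m$-fold iterate $\psi^{\circ m}$ vanishes at $0$ exactly to order $k^m$. Hence \eqref{eq:F} becomes
\[
F\asymp\norm{\tilde x}^2+\psi(\sigma_m)^2\asymp\norm{\tilde x}^2+\tilde s^N.
\]
In particular, the Hessian of $F$ with respect to $\tilde x$ is positive definite at $0$. The Morse lemma with parameters gives analytic coordinates $(x,\tilde s)$ with $2^{d-1}F=\norm x^2+\varphi(\tilde s)$. Here $\varphi(\tilde s)$ is the minimum of $2^{d-1}F$ over small $\tilde x$, so $\varphi(\tilde s)\asymp\tilde s^N$. Thus $s=\tilde s\,(\varphi(\tilde s)/\tilde s^N)^{1/N}$ is an analytic coordinate with $\varphi=s^N$. Finally, $\norm x+\abs s\asymp\norm{\omega-\omega_*}$, and the last claim follows from Lemma~\ref{lem:ident}\ref{ident:local}.
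\end{proof}

\section{Exact convergence rates for GFs near degenerate minimum points}\label{sec:flow}

In the coordinates of Corollary~\ref{cor:normal} the GF is the gradient flow of $\norm x^2+s^N$ with respect to a Riemannian metric. In Proposition~\ref{prop:flow} in Subsection~\ref{sub:flow} we determine the rate of almost every solution for an arbitrary metric. The statement is what center manifold theory suggests, and we give a direct proof by the usual method of invariant regions. In Subsection~\ref{sub:main} we combine it with Corollary~\ref{cor:normal} and Theorem~\ref{thm:explicit} to prove Theorem~\ref{thm:slow} and Corollary~\ref{cor:sharp}.

\subsection{Convergence rates for the normal form}\label{sub:flow}

\begin{prop}\label{prop:flow}
Let $N\ge4$ be even, let $\Phi(u)=\norm x^2+s^N$ for $u=(x,s,\lambda)\in\R^n\times\R\times\R^{n'}$, and let $\Gamma$ be a smooth map from a neighborhood of $0$ to the symmetric positive definite matrices. Then there exists an open neighborhood $U$ of $0$ such that every solution of $\dot u=-\Gamma(u)\nabla\Phi(u)$ with $u_0\in U$ exists for all $t\ge0$ and converges to a zero $u_\infty$ of $\Phi$. For almost every $u_0\in U$ it holds as $t\to\infty$ that
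\begin{equation}\label{eq:rates}
\Phi(u_t)\asymp t^{-N/(N-2)}\qquad\text{and}\qquad\norm{u_t-u_\infty}\asymp\norm{x_t}+\abs{s_t}\asymp t^{-1/(N-2)}.
\end{equation}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:flow}]
We work in a ball of small radius $R\le1$ around $0$. Constants denoted by $c$ or $C$ do not depend on $R$.

\emph{Step 1: convergence.} In the ball we have
\[
\norm{\nabla\Phi}\asymp\norm x+\abs s^{N-1}\ge c\,\Phi^{1-1/N},\qquad\norm{\dot u}\asymp\norm{\nabla\Phi},\qquad-\tfrac{\mathrm d}{\mathrm dt}\Phi\asymp\norm{\nabla\Phi}^2.
\]
The equilibria are exactly the zeros of $\Phi$. Along every other solution $\norm{\dot u}\le-C\frac{\mathrm d}{\mathrm dt}\Phi^{1/N}$. Hence there is an open neighborhood $U$ of $0$ such that solutions starting in $U$ stay in the ball of radius $R/2$ and have finite length. They converge to equilibria and satisfy
\begin{equation}\label{eq:tail}
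\norm{u_t-u_\infty}\le C\,\Phi(u_t)^{1/N}.
\end{equation}

\emph{Step 2: an invariant region of slow solutions.} Let $c_1>0$ be a lower bound for the eigenvalues of $\Gamma$ near $0$. There exists $K>0$, independent of $R$, with $\spro{x,\dot x}\le-2c_1\norm x^2+c_1K\norm x\abs s^{N-1}$. Let $\cK=\{\norm x<K\abs s^{N-1}\}$. Then
\begin{equation}\label{eq:contract}
\spro{x,\dot x}\le-c_1\norm x^2\qquad\text{outside }\cK.
\end{equation}
In the closure of $\cK$ we have $\abs{\dot s}\le C\abs s^{N-1}$, so a solution in $\cK$ cannot reach $s=0$ in finite time. At a boundary point of $\cK$ with $s\ne0$, inequality \eqref{eq:contract} gives for small $R$ that
\[
\tfrac{\mathrm d}{\mathrm dt}\bigl(\norm x-K\abs s^{N-1}\bigr)\le-c_1K\abs s^{N-1}+C\abs s^{2N-3}<0.
\]
Hence a solution which enters $\cK$ stays there. In $\cK$ we have $\Phi\asymp s^N$ and $\norm{\nabla\Phi}\asymp\Phi^{1-1/N}$, so that $\frac{\mathrm d}{\mathrm dt}\Phi^{-1+2/N}\asymp1$. Together with \eqref{eq:tail} and $\norm{u_t-u_\infty}\ge\abs{s_t}$ this proves \eqref{eq:rates} for every solution which enters $\cK$.

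\emph{Step 3: almost every solution enters $\cK$.} The set $\mathcal X$ of initial values in $U$ whose solutions never enter $\cK$ is closed in $U$. By Fubini's theorem it suffices to show that $\mathcal X$ meets every line parallel to the $s$-axis at most once. Let $u$ and $\tilde u$ be solutions starting in $\mathcal X$ with $x_0=\tilde x_0$ and $\lambda_0=\tilde\lambda_0$. By \eqref{eq:contract} both satisfy $K\abs{s_t}^{N-1}\le\norm{x_t}\le Re^{-c_1t}$. We have
\[
\dot u-\dot{\tilde u}=-2\Gamma(u)(x-\tilde x,0,0)-N\Gamma(u)(0,s^{N-1}-\tilde s^{N-1},0)-(\Gamma(u)-\Gamma(\tilde u))\nabla\Phi(\tilde u).
\]
Let $\alpha=\norm{x-\tilde x}$ and $w=(s-\tilde s,\lambda-\tilde\lambda)$. Since $\frac{N-2}{N-1}\ge\frac12$, the last two terms together have norm at most $\epsilon_t(\alpha+\norm w)$, where $\epsilon_t=C(Re^{-c_1t})^{1/2}$. For small $R$ and almost all $t$ we deduce that
\[
\dot\alpha\le-c_1\alpha+\epsilon_t\norm w\qquad\text{and}\qquad\norm{\dot w}\le C\alpha+\epsilon_t\norm w.
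\]
As $\alpha_0=0$, the first inequality gives $c_1\int_0^\infty\alpha\dd t\le\int_0^\infty\epsilon_t\norm w\dd t$. The length $L=\int_0^\infty\norm{\dot w}\dd t$ is finite by Step~1, and the second inequality now gives for small $R$ that
\[
L\le CR^{1/2}\sup_t\norm{w_t}\le\tfrac13(\norm{w_0}+L).
\]
Thus $L\le\frac12\norm{w_0}=\frac12\abs{s_0-\tilde s_0}$. On the other hand $s_t-\tilde s_t\to0$, so $L\ge\abs{s_0-\tilde s_0}$. Hence $s_0=\tilde s_0$.
\end{proof}

\subsection{Worst-case convergence rates in the training of ANNs}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
The inequality in \eqref{eq:m} follows from $d-1\ge\frac{2d}3$ and $\lfloor\frac{H-1}2\rfloor\ge\frac H4$. Let $f$ be the target of Proposition~\ref{prop:target}, and let $\vartheta$, $N=2k^m$, and $u=(x,s,\lambda)$ be as in Corollary~\ref{cor:normal}. By Proposition~\ref{prop:target}\ref{target:global}, every global minimum point has the realization function $\cN_*$.

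Near $\vartheta$ all parameters are non-degenerate and $\cL$ is analytic. By Proposition~\ref{prop:known}\ref{known:c1}, GF trajectories in this neighborhood are the unique solutions of $\dot\Theta=-\nabla\cL(\Theta)$. In the coordinates $u$ this equation reads $\dot u=-\Gamma(u)\nabla\Phi(u)$ with $\Gamma=(\partial u/\partial\theta)(\partial u/\partial\theta)^\top$. The change of coordinates is bi-Lipschitz near $\vartheta$ and so preserves null sets and rates. Since $\frac1{N-2}=\beta$ and $\frac N{N-2}=1+2\beta$, all claims follow from Proposition~\ref{prop:flow} and Corollary~\ref{cor:normal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $C\ge1$ be admissible as the constant in both Theorem~\ref{thm:slow} and Theorem~\ref{thm:explicit}, and let $M\ge4C^2d^3H^2$.

Let $k=\lfloor M^{1/2}\rfloor$. Then $Cd^3H\le M/2$ and $CdHk\le M/2$, so the target of Theorem~\ref{thm:slow} belongs to $\cF_{d,M}$. Since $M\ge64$, we have $k-1\ge M^{1/3}$. Therefore
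\[
\max\{\beta_*(d,H,M),\gamma_*(d,H,M)\}\le\frac1{k^m-1}\le(k-1)^{-m}\le M^{-dH/36}.
\]

Conversely, every $f\in\cF_{d,M}$ and the density $\dens=1$ have type $(M+1,1,1)$. For this type $S=3(M+1)H\binom{d+4}4\le M^4$. Moreover, $\fd\le2dH$. Theorem~\ref{thm:explicit} hence shows that $\beta_*(d,H,M)$ and $\gamma_*(d,H,M)$ are at least $M^{-8CdH}$.
\end{proof}

\end{document}
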